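# Acceleration by Staleness in Distributed Gradient Descent: Speed Limits on Quadratics at a Fixed Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stale gradients can make asynchronous stochastic gradient descent (ASGD) converge faster, per gradient, than serial descent with the same learning rate. In the stochastic delay differential equation (SDDE) model, constant staleness gains at most a factor $e$. In this paper, the gain is optimized over all staleness distributions, for the noise-free dynamics on quadratics with Hessian eigenvalues in $[1,\kappa]$. For $\kappa=1$, we construct a distribution whose characteristic equation has no roots at all, so the gain is infinite. For $\kappa>1$, the best worst-case gain is finite. It equals $2+\Theta(1/\kappa)$ as $\kappa\to\infty$, and $(c+o(1))\log\log\frac1{\kappa-1}$ as $\kappa\to1$ for a constant $c\in[1/19,1]$. At small learning rates, every smaller gain is realized by finitely many workers with suitable fixed speeds. We also treat time-varying protocols. If gradients are applied in the order in which their models were fetched, the supremum of the gain is exactly $\sqrt\kappa\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. If $\kappa\ge3$, no schedule has a worst-case gain above $6$.

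**Index Terms**—Asynchronous optimization, gradient staleness, distributed delay, characteristic roots, lower bounds.

## I. Introduction

In asynchronous learning, the model changes while a worker is computing its gradient. The resulting staleness is usually treated as a cost, and for constant delays on quadratics this cost is known tightly [2]. Staleness can also help. For example, geometric staleness acts on the mean iterate as momentum does [3].

Yu, Chen, and Poor [1] quantify the benefit through the characteristic roots of an SDDE. Along one eigenvector, the best constant staleness multiplies the convergence rate by $e$, and the best uniform staleness multiplies it by about $2.46$. Their rules for choosing the number of workers rest on these two optima. They propose, as future work, the design of protocols that exploit staleness. This raises the question of how much any such design can gain.

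The closest earlier results come from delayed feedback control. Moradian and Kia determine the best single delay for a given real spectrum, where the gain is at most $e$ [4]. A convex combination of the current state and one delayed state does not improve this bound [5]. Fueyo et al. reach about $3.353$ with two delays whose weights have absolute sum at most one [6, Sec. 5]. Their weights have opposite signs, so they do not define a staleness distribution. For general distributions, there are sharp stability conditions [7] and sufficient conditions for exponential decay [8]. We know of no earlier distribution with a gain above $e$, and of no upper bound on the gain that covers all distributions.

In this paper, we study the question for the noise-free dynamics on quadratics, with eigenvalues in $[1,\kappa]$ and a fixed learning rate. Our contributions are the following.

- **An infinite gain at one eigenvalue.** We give an explicit probability distribution for which the SDDE with $\kappa=1$ has no characteristic roots. It follows that equal positive weights on finitely many delays can give an arbitrarily large gain.

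- **A limit of two for ill-conditioned problems.** The best worst-case gain of a distribution lies between $2+\frac1{324\kappa}$ and $2+\frac2{\kappa-1}$. One exponential distribution gains a factor $2$ for every $\kappa$, and no other distribution does.

- **A doubly logarithmic transition.** As $\kappa\to1$, the best gain in the SDDE model is asymptotic to a constant times $\log\log\frac1{\kappa-1}$. Knowing the Hessian exactly does not change the constant.

- **Limits for time-varying protocols.** We find the exact limit for order-preserving schedules. Unrestricted schedules can improve it by a factor of at most $4.3$.

Two ideas are borrowed. The root-free distribution modifies the Laplace transform identity that links the Dickman and Buchstab functions [9, Ch. III.6]. The bound $2+\frac2{\kappa-1}$ uses Tannenbaum's conformal mapping approach to gain margins [10], which has been applied to optimization methods with freely chosen coefficients; see [11] and its references.

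Section II sets up the model. Section III treats staleness distributions, and Section IV treats time-varying protocols. Section V evaluates the bounds, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Asynchronous Updates on a Quadratic Objective

Let $f(\mathbf x)=\frac12\mathbf x^T\mathbf V\mathbf x$, where $\mathbf V$ is symmetric with eigenvalues in $[1,\kappa]$. Any other positive interval reduces to this one by rescaling the learning rate $\eta$. Listing the applied gradients one at a time, we have

$$\mathbf x[j+1]=\mathbf x[j]-\eta\mathbf V\mathbf x\big[j-\breve\tau[j]\big],\qquad \mathbf x[j]=\mathbf x_0\ \text{ for }j\le0,\tag{1}$$

where the integer $\breve\tau[j]\ge0$ is the step staleness. In *pure ASGD*, each gradient is applied on arrival, and its worker immediately fetches the new model.

If zero-mean gradient noise independent of the staleness is added, then (1) describes the mean iterate given the staleness sequence. Our results therefore concern the decay of the initial error, and not the error floor.

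Without staleness, the worst-case error decays as $(1-\eta)^j\approx e^{-\eta j}$ for small $\eta$. A decay of $e^{-\gamma\eta j}$ thus represents a *gain* of $\gamma$.

### B. Staleness Laws and Their Rates

A *law* is a probability measure $P$ on $[0,\infty)$ that describes the scaled staleness $\tau=\eta\breve\tau$. A hat denotes the Laplace transform, and $*$ denotes convolution on $[0,\infty)$. Along an eigenvector with eigenvalue $v$, the first-moment equation of the SDDE is $\dot x(t)=-v\int x(t-s)P(ds)$. Its characteristic roots are the zeros of

$$F_v(\lambda)=\lambda+v\hat P(\lambda).\tag{2}$$

We write $F=F_1$ and $\mathbb H_\gamma=\{\lambda:\operatorname{Re}\lambda>-\gamma\}$.

**Definition 1.** A law $P$ *has rate $\gamma>0$ at $v$* if $\hat P$ converges in $\mathbb H_\gamma$ and $F_v$ has no zero there. Let $A(\kappa)$ be the supremum of all $\gamma$ such that a single law has rate $\gamma$ at every $v\in[1,\kappa]$. Let $A_2(\kappa)$ be the same supremum when only $v=1$ and $v=\kappa$ are required.

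For any particular Hessian with extreme eigenvalues $1$ and $\kappa$, the best rate lies between $A(\kappa)$ and $A_2(\kappa)$. The next proposition connects Definition 1 to the algorithm in both directions.

**Proposition 1.**

(a) Let $\mathbf V=v$ be a scalar, $x_0=1$, and $\breve\tau[j]=\lfloor\tau_j/\eta\rfloor$, where the $\tau_j$ are i.i.d. with law $P$. Suppose that $\mathbb E|x[j]|=O(e^{-\gamma\eta j})$ for each $\eta$ in a sequence tending to zero. Then $P$ has rate $\gamma$ at $v$.

(b) Let $0<\gamma<A(\kappa)$. For every sufficiently small $\eta$, there is a pure ASGD system of $O(1/\eta)$ workers, with fixed computation times and staggered starts, such that $\|\mathbf x[j]\|\le Ce^{-\gamma\eta j}\|\mathbf x_0\|$ for every $\mathbf V$ with eigenvalues in $[1,\kappa]$. The constants depend only on $\gamma$ and $\kappa$.

*Proof:* See Appendix A. ∎

### C. Mathematical Tools

Besides textbook analysis, we use three known results.

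**Lemma 1** (Landau; see [12, Ch. II, Thm. 5b]). If the Laplace transform of a nonnegative measure on $[0,\infty)$ converges in some half-plane and extends to an entire function, then it converges everywhere.

**Lemma 2** (Hurwitz, Nehari [13]). Let $\psi$ be holomorphic in the unit disc, omit the value $1$, and vanish at $0$ and nowhere else. Then $\psi=J\circ q$ for a holomorphic self-map $q$ of the disc with $q(0)=0$, where
$$J(q)=16q\prod_{n\ge1}\Big(\frac{1+q^{2n}}{1+q^{2n-1}}\Big)^8 .$$

**Lemma 3** (Chudnovsky and Seymour [14]). Suppose no vertex of a finite graph has three pairwise nonadjacent neighbors. Then its independence polynomial $\sum_S z^{|S|}$, summed over independent sets $S$, has only real roots.

## III. Convergence Analysis over All Staleness Laws

### A. A Law Without Characteristic Roots

The gain $e$ in [1] occurs when two real roots collide. In this subsection, we show that a suitable law removes every root. The growth of $F'/F$ will later measure how robust this effect is.

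**Definition 2.** A law is *root-free of type $T$* if $\hat P$ converges everywhere, $F$ has no zero in $\mathbb C$, and, for some constant $C$,
$$|F'(\lambda)/F(\lambda)|\le C\exp\big(T\max\{0,-\operatorname{Re}\lambda\}\big)\qquad(\lambda\in\mathbb C).$$
Let $T^*$ be the infimum of the types of root-free laws.

Define
$$\ell(t)=\begin{cases}8-7t,&0\le t\le1,\\ 1/t,&t\ge1,\end{cases}\qquad G=\sum_{n\ge1}\frac{\ell^{*n}}{n!},\qquad p=G'.\tag{3}$$

**Theorem 1.** The function $p$ is nonnegative almost everywhere, and $M:=13+\hat p(5)<19$. Let $S$ have the distribution
$$M^{-1}\big(13\,\delta_0+e^{-5t}p(t)\,dt\big).$$
Then the law of $MS$ is root-free of type $M$. In particular, $A(1)=\infty$ and $T^*<19$.

*Proof:* See Appendix B. ∎

*Remark:* The tail $1/t$ makes $\lambda e^{\hat\ell(\lambda)}$ extend to an entire function without zeros. If $\ell$ vanished on $[0,1)$, then $G$ would be Buchstab's function, which oscillates and cannot be a distribution function. The difficulty is to make $G$ monotone.

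For $\kappa=1$, a synchronous batch of $1/\eta$ gradients also has infinite gain, trivially. Theorem 1 obtains infinite gain from a law that does not vary with time.

### B. The Convergence Speed Given a Large Condition Number

Next, we show that a second eigenvalue already makes the gain finite.

**Theorem 2.** For every $\kappa>1$,
$$2+\frac1{324\kappa}\le A(\kappa)\le2+\frac2{\kappa-1},\qquad A_2(\kappa)\le\frac{8\kappa}{\kappa-1}.$$
The exponential law with mean $1/4$ has rate $2$ at every $v\ge1$, and it is the only law with this property.

*Proof:* The lower bound is proved in Appendix C. Suppose $P$ has rate $\gamma$ at $1$, and set
$$\epsilon=1-\frac1\kappa,\qquad\psi(\lambda)=\frac{\epsilon\lambda}{F(\lambda)},\qquad\zeta=\frac{\lambda}{\lambda+2\gamma}.\tag{4}$$
The variable $\zeta$ identifies $\mathbb H_\gamma$ with the unit disc. The function $\psi$ is holomorphic there and vanishes only at $0$, where $d\psi/d\zeta=2\gamma\epsilon$. Since
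$$F_v=vF-(v-1)\lambda,\tag{5}$$
rate $\gamma$ at $v>1$ means that $\psi$ omits the value $\epsilon v/(v-1)$.

If this holds for all $v\in(1,\kappa]$, then $\psi$ omits $[1,\infty)$. The map $q\mapsto4q/(1+q)^2$ sends the disc conformally onto $\mathbb C\setminus[1,\infty)$. Hence $\psi=4q/(1+q)^2$ for a self-map $q(\zeta)$ of the disc with $q(0)=0$. The Schwarz lemma gives $2\gamma\epsilon\le4$.

If it holds only for $v=\kappa$, then $\psi$ omits $1$. Lemma 2 and the Schwarz lemma give $2\gamma\epsilon\le16$.

Finally, suppose the rate is $2$ at every $v\ge1$. The first argument applies with $\epsilon=1$ and gives equality in the Schwarz lemma, so $q=\zeta$. Then $F=(\lambda+2)^2/(\lambda+4)$, that is, $\hat P=4/(\lambda+4)$. Conversely, the roots for this law are $-2\pm2i\sqrt{v-1}$. ∎

The upper bound on $A(\kappa)$ also holds without the SDDE approximation, even if the law depends on $\eta$.

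**Corollary 1.** Let $\kappa>1$ and $\eta,\gamma>0$, and let the $\breve\tau[j]$ be i.i.d. with any distribution on the nonnegative integers. Suppose the scalar recursion (1) with $x_0=1$ satisfies $|\mathbb Ex[j]|=O(e^{-\gamma\eta j})$ for each $v\in[1,\kappa]$. Then $\gamma\le2+\frac2{\kappa-1}$.

*Proof:* Let $Y_v(z)=\sum_{j\ge0}\mathbb E\{x[j]\}z^j$ and $D_v(z)=1-z+\eta vz\,\mathbb Ez^{\breve\tau}$. Taking expectations in (1) and summing gives
$$D_v(z)\big(1-(1-z)Y_v(z)\big)=\eta vz.\tag{6}$$
Thus $1/D_v$ extends holomorphically to $|z|<R:=e^{\gamma\eta}$, with value $1/(\eta v)$ at $z=1$.

Put $\psi=\epsilon(1-z)/D_1$. As in (5), we have $\big(v-(v-1)\psi/\epsilon\big)/D_v=1/D_1$. At a point where $\psi=\epsilon v/(v-1)$, this would force $1/D_1=0$ and hence $\psi=0$, a contradiction. So $\psi$ omits $[1,\infty)$. Since $\psi(1)=0$, the Schwarz–Pick lemma gives
$$\frac\epsilon\eta=|\psi'(1)|\le\frac{4R}{R^2-1}\le\frac2{\gamma\eta}.\qquad∎$$

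### C. The Convergence Speed Given a Condition Number Near One

Theorem 2 leaves room for a gain of order $1/(\kappa-1)$. The true growth is much slower, and it is governed by the root-free laws.

**Theorem 3.** It holds that $1\le T^*<19$ and
$$\lim_{\kappa\downarrow1}\frac{A(\kappa)}{\log\log\frac1{\kappa-1}}=\lim_{\kappa\downarrow1}\frac{A_2(\kappa)}{\log\log\frac1{\kappa-1}}=\frac1{T^*}.$$

*Proof:* See Appendix D. ∎

Combining this with Proposition 1(b) gives a statement about the algorithm itself.

**Corollary 2.** For every $\gamma>0$, there is a $\kappa>1$ with the following property. For all small $\eta$, some pure ASGD system with finitely many fixed-speed workers has error $O(e^{-\gamma\eta j})$ on every quadratic with eigenvalues in $[1,\kappa]$.

*Remark:* A large gain from a staleness law requires the eigenvalues to agree to doubly exponential precision. Thus $e$ is not a mathematical barrier, but gains far above it are very fragile.

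## IV. Protocol Optimization for Distributed SGD

In this section, the staleness need not be random or stationary. A *schedule* is any sequence $r(j)=\max\{0,j-\breve\tau[j]\}$. This covers the noise-free versions of the protocols in [1]: $B$-ASGD, gradient dropout, and event-triggered SGD. In the last case, each reuse of a stored gradient counts as one step, with the weight it receives playing the role of $\eta$.

For any schedule, $\mathbf x[j]=X_j(\mathbf V)\mathbf x_0$, where $X_0=1$ and $X_{j+1}(v)=X_j(v)-\eta vX_{r(j)}(v)$. By induction, $X_j$ has degree at most $j$ and
$$X_j(0)=1,\qquad X_j'(0)=-\eta j,\qquad|X_j(v)|\le e^{\eta j|v|}\quad(v\in\mathbb C).\tag{7}$$

The following lemma gives one hard objective for all schedules simultaneously. Our lower bounds therefore hold even if the schedule is chosen with full knowledge of the objective.

**Lemma 4.** Let $\sigma$ be a probability measure on $[1,\kappa]$ with infinite support, and let $n\ge1$. There are a matrix $\mathbf V$ of order $n+1$ with eigenvalues in $[1,\kappa]$ and a unit vector $\mathbf x_0$ such that
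$$\|\mathbf x[j]\|\ge\exp\int\log|X_j|\,d\sigma$$
for every schedule, every $\eta>0$, and every $j\le n$.

*Proof:* Take the Gauss quadrature rule for $\sigma$ with $n+1$ nodes. Let $\mathbf V$ be the diagonal matrix of nodes, and let $\mathbf x_0$ contain the square roots of the weights. Then $\|\mathbf x[j]\|^2=\int X_j^2\,d\sigma$, and Jensen's inequality applies. ∎

### A. The Optimal Gain of Order-Preserving Schedules

A schedule is *order-preserving* if $r$ is nondecreasing. Constant staleness and synchronous batches of varying size are examples. For $\kappa>1$, define
$$\rho_0=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\Gamma(\kappa)=\sqrt\kappa\,\rho_0 .$$
Then $\cosh\rho_0=\frac{\kappa+1}{\kappa-1}$, $\sinh\rho_0=\frac{2\sqrt\kappa}{\kappa-1}$, and $\Gamma(\kappa)>2$.

**Theorem 4.** For every $\kappa>1$ and $n\ge1$, there are a quadratic in dimension $n+1$ with eigenvalues in $[1,\kappa]$ and a unit vector $\mathbf x_0$ such that every order-preserving schedule satisfies
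$$\|\mathbf x[j]\|\ge e^{-\Gamma(\kappa)\eta j}\qquad(\eta>0,\ j\le n).$$
Conversely, for $0<\gamma<\Gamma(\kappa)$ and all small $\eta$, some order-preserving schedule has error $O(e^{-\gamma\eta j})$ on every quadratic with eigenvalues in $[1,\kappa]$.

*Proof:* See Appendix E. ∎

*Remark:* As $\kappa\to\infty$, we have $\Gamma(\kappa)=2+\frac2{3\kappa}+O(\kappa^{-2})$, so the limit $2$ appears again. As $\kappa\to1$, we have $\Gamma(\kappa)\sim\log\frac1{\kappa-1}$. Time variation thus removes one of the two logarithms in Theorem 3.

### B. A Limit for Arbitrary Schedules

**Theorem 5.** For every $\kappa>1$ and $n\ge1$, there are a quadratic in dimension $n+1$ with eigenvalues in $[1,\kappa]$ and a unit vector $\mathbf x_0$ such that, for every schedule, $\eta>0$, and $j\le n$,
$$\|\mathbf x[j]\|\ge\begin{cases}e^{-6\eta j},&\kappa\ge3,\\ e^{-4.3\,\Gamma(\kappa)\eta j},&1<\kappa<3.\end{cases}$$

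*Proof:* Consider a disc or ellipse containing $0$ and contained in $|v|\le R$, with a segment $I\subset[1,\kappa]$ removed. Let $\omega$ be the harmonic measure of $I$ seen from $0$. Let $\sigma$ be the normalized restriction of harmonic measure to $I$. Since $\log|X_j|$ is subharmonic, (7) gives
$$0\le\omega\int\log|X_j|\,d\sigma+(1-\omega)R\eta j.$$
By Lemma 4, it suffices to bound $R(1-\omega)/\omega$.

For $\kappa\ge3$, take the disc $|v|<3$ and $I=[1,3]$. The map $v\mapsto\big(\frac34-\frac{12v}{(3+v)^2}\big)^{1/2}$ sends the slit disc conformally onto the right half-plane. It sends $0$ to $\sqrt3/2$ and the two sides of $I$ to $[-i/2,i/2]$. Hence $\omega=1/3$ and $R(1-\omega)/\omega=6$.

For $\kappa<3$, take $I=[1,\kappa]$ and the domain
$$\Big\{\tfrac{\kappa+1}2-\tfrac{\kappa-1}2\cosh(\rho+i\theta):\ 0<\rho<\rho_0+1,\ \theta\in\mathbb R\Big\}.$$
The coordinate $\rho$ is harmonic and equals $\rho_0$ at $v=0$, so $(1-\omega)/\omega=\rho_0$. Since $\cosh(\rho_0+1)\le e\cosh\rho_0$, we can take $R=\frac{\kappa+1}2(1+e)<4.3\sqrt\kappa$. ∎

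## V. Numerical Values

Table I evaluates the closed-form bounds; no simulation is involved. For its first row, stability of a constant staleness at $v=\kappa$ requires $\tau<\pi/(2\kappa)$. The rate at $v=1$ is $-W_0(-\tau)/\tau$, where $W_0$ is the Lambert function, and this increases on $(0,1/e)$ [1].

**Table I. Worst-case gain on $[1,\kappa]$.**

| | $\kappa=5$ | $\kappa=10$ | $\kappa=100$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| Best constant staleness | $<1.72$ | $<1.21$ | $<1.02$ | $1$ |
| Exponential law with mean $1/4$ | $2$ | $2$ | $2$ | $2$ |
| Best law | $\le2.5$ | $<2.23$ | $<2.03$ | $2$ |
| Best order-preserving schedule | $2.152$ | $2.071$ | $2.007$ | $2$ |
| Best schedule | $\le6$ | $\le6$ | $\le6$ | $\le6$ |

By Theorem 2, no law retains the gain $e$ on the whole interval once $\kappa>e/(e-2)\approx3.78$.

## VI. Conclusion

We have studied how much staleness can accelerate the noise-free dynamics of ASGD on quadratics at a fixed learning rate. Over all staleness laws, the best gain is infinite for one eigenvalue, doubly logarithmic for a narrow spectrum, and asymptotically $2$ in the worst case over a wide one. Order-preserving protocols have the same limit $2$.

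Two constants are bounded but not determined here. One is $T^*\in[1,19)$. The other is the limiting gain of unrestricted schedules, which lies in $[2,6]$. The results do not address the error floor, non-quadratic objectives, or the benefit of retuning the learning rate.

## Appendix A: Proof of Proposition 1

**(a)** If $\tau_j\ge\eta j$, then update $j$ uses $x_0$. Hence
$$\eta v\Pr\{\tau\ge\eta j\}\le\mathbb E\big|x[j+1]-x[j]\big|=O(e^{-\gamma\eta j}),$$
so $\hat P$ converges in $\mathbb H_\gamma$. Both factors on the left of (6) are then holomorphic in $|z|<e^{\gamma\eta}$. Therefore $D_v(e^{-\eta\lambda})/\eta$ has no zero in $\mathbb H_\gamma$. As $\eta\to0$, these functions converge locally uniformly to $F_v\not\equiv0$. By Hurwitz's theorem, $F_v$ has no zero there.

**(b)** *Step 1: Finitely many delays.* Choose $\gamma<\gamma_1<\gamma_2$ and a law with rate $\gamma_2$ on $[1,\kappa]$. Let $Q$ be its quantile function, with $Q(0)=0$, and let $U$ be uniform on $(0,1)$. Put $\tau=Q(U)$ and $\tau_m=Q(\lfloor mU\rfloor/m)$. Then $\tau_m\le\tau$, and $\tau_m\to\tau$ almost surely.

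On $\operatorname{Re}\lambda\ge-\gamma_1$, we have $|\mathbb Ee^{-\lambda\tau_m}|\le\mathbb Ee^{\gamma_1\tau}$. All characteristic roots in this half-plane therefore lie in a compact set independent of $m$ and $v$. On this set the transforms converge uniformly, by dominated convergence, and $|F_v|$ has a positive lower bound independent of $v$. Thus, for some $m$ and $d_i=Q(i/m)$, the equation
$$\dot y(t)=-\frac vm\sum_{i=0}^{m-1}y(t-d_i)\tag{8}$$
has no root with $\operatorname{Re}\lambda\ge-\gamma_1$ for any $v\in[1,\kappa]$.

Let $H=1+\max_id_i$. By the standard exponential estimate [15, Ch. 7], every solution of (8) with continuous history bounded by $1$ on $[-H,0]$ satisfies $|y(t)|\le C_ve^{-\gamma_1t}$.

*Step 2: The workers.* Let update $j$ occur at wall-clock time $j+1$. Group $i$ has $K_i=1+\lfloor d_i/(m\eta)\rfloor$ workers, each with computation time $mK_i$. They serve the updates $j\equiv i\pmod m$ in turn, and their first computations start from $\mathbf x_0$ at nonpositive times. This is pure ASGD with $O(1/\eta)$ workers. Group $i$ has step staleness $mK_i-1$, and $|\eta(mK_i-1)-d_i|\le m\eta$.

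*Step 3: Contraction.* It suffices to treat a scalar $v$. Let
$$N_j=\max\{|x[l]|:j-2H/\eta\le l\le j\},$$
so that $N_{j+1}\le(1+\eta\kappa)N_j$. Fix $v_0\in[1,\kappa]$, and choose $S\ge2H$ with $C_{v_0}e^{-\gamma_1(S-2H)}\le\frac12e^{-\gamma(S+1)}$. We claim that
$$N_{j+\lceil S/\eta\rceil}\le e^{-\gamma(S+1)}N_j\tag{9}$$
for all $j\ge0$, all $v$ near $v_0$, and all small $\eta$.

Otherwise, take counterexamples with $\eta\to0$ and $v\to v_0$. Interpolate the values $x[j+l]/N_j$ linearly at the times $t=\eta l$. By (1), these functions are uniformly bounded and uniformly Lipschitz on $[-H,S+1]$. A subsequence converges uniformly to some $y$, with $|y|\le1$ on $[-H,0]$.

Summing (1) gives Riemann sums, so $y$ solves (8) with $v=v_0$. Hence $|y|\le\frac12e^{-\gamma(S+1)}$ on $[S-2H,S+1]$, which contradicts the failure of (9).

Finally, cover $[1,\kappa]$ by finitely many such neighborhoods and iterate (9). ∎

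## Appendix B: Proof of Theorem 1

*Step 1: An equation for $p$.* We have $0\le\ell\le8$, $|\ell'|\le7$, and $\int|\ell'|=8$. Also, $\ell^{*n}(t)\le8^nt^{n-1}/(n-1)!$, and $(\ell^{*n})'=8\ell^{*(n-1)}+\ell'*\ell^{*(n-1)}$ for $n\ge2$. Therefore $G$ is locally Lipschitz, $G(0)=8$, and $p=O(e^{8t})$. For $\operatorname{Re}\lambda>8$, put
$$\Delta(\lambda):=\lambda+8+\hat p(\lambda)=\lambda\big(1+\hat G(\lambda)\big)=\lambda e^{\hat\ell(\lambda)}.\tag{10}$$
Then $\Delta'/\Delta=\hat\chi$, where $\chi(t)=1-t\ell(t)$. The function $\chi$ equals $1-8t+7t^2$ on $[0,1]$ and vanishes afterwards.

Differentiating again gives $\Delta''=\hat k\Delta$, where $k=\chi*\chi-t\chi$. With $s=2-t$, direct integration gives
$$30k(t)=\begin{cases}t^3(250-280t+49t^2),&0\le t\le1,\\ s^3(180-210s+49s^2),&1\le t\le2,\\0,&t\ge2.\end{cases}\tag{11}$$
Both quadratics decrease on $[0,1]$ to the value $19$. Hence $k$ is continuous, and $0\le k(t)\le Ct^2$ for some $C$. Inverting the transforms in $\Delta''=\hat k\Delta$ gives, almost everywhere,
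$$t^2p=k'+8k+k*p.\tag{12}$$

*Step 2: A subsolution.* Let $p_0(t)=25\max\{1-t,0\}$. We show that
$$t^2p_0\le k'+8k+k*p_0.\tag{13}$$

On $(0,1)$, (11) gives
$$30(k'+8k)=t^2(750+880t-1995t^2+392t^3).$$
The cubic is concave on $[0,1]$, with endpoint values $750$ and $27$. It is therefore at least $750(1-t)$, which proves (13) on this interval.

On $(1,2)$, we have
$$30(k'+8k)=s^2(-540+2280s-1925s^2+392s^3).$$
This cubic is also concave on $[0,1]$, and it is positive at $s=1/3$ and $s=1$. Hence (13) holds for $s\ge1/3$. For $s\le1/3$, concavity gives
$$k'+8k\ge-18s^2(1-3s)\ge-\tfrac8{27},$$
while (11) gives
$$(k*p_0)(2-s)\ge\frac{19\cdot25}{30}\int_0^{2/3}u^3(1-u)\,du=\frac{266}{729}>\frac8{27}.$$
For $t\ge2$, (13) is immediate.

*Step 3: Positivity.* Let $d=\max\{p_0-p,0\}$. By (12) and (13),
$$t^2d(t)\le(k*d)(t)\le Ct^2\int_0^td(u)\,du.$$
Gronwall's inequality gives $d=0$ almost everywhere. Thus $p\ge p_0\ge0$.

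*Step 4: Normalization.* Since $\chi$ has compact support, $\hat\chi$ is entire. The formula $\Delta(\lambda)=\Delta(9)\exp\int_9^\lambda\hat\chi$ extends $\Delta$ to an entire function without zeros. By Lemma 1, $\hat p$ converges everywhere, and (10) extends to $\operatorname{Re}\lambda>0$.

From $\ell(t)\le\max\{8-7t,1\}$, we get $\hat\ell(5)\le\frac85-\frac7{25}(1-e^{-5})<1.33$. Hence $M=\Delta(5)<5e^{1.33}<19$. For the law of $MS$,
$$F(\lambda)=\lambda+\frac{13+\hat p(5+M\lambda)}M=\frac{\Delta(5+M\lambda)}M .$$
This function has no zeros, and $F'/F=M\hat\chi(5+M\lambda)$. Since $\chi$ is bounded and supported in $[0,1]$, the law has type $M$. ∎

## Appendix C: Proof of the Lower Bound in Theorem 2

Put $a=\sqrt{108\kappa}>10$, $\delta=1/(3a^2)=1/(324\kappa)$, and $\gamma=2+\delta$. Let
$$\phi(s)=\big(6s-\tfrac52s^2\big)e^{-s},\qquad g(u)=\hat\phi(u)=\frac{1+6u}{(1+u)^3}.$$
We claim that
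$$e^{-t}\big[2e^{-t}+\delta a\,\phi(at)-\delta a^2\phi'(at)\big]\tag{14}$$
is a probability density. For $s=at$,
$$\phi'(s)-\phi(s)/a\le(6-11s+2.75s^2)e^{-s}\le6e^{-s/10}\le6e^{-t}.$$
The middle inequality follows from the cubic Taylor polynomial of $e^{0.9s}$. Thus (14) is nonnegative. Its Laplace transform at $z-1$ converges for $\operatorname{Re}z>0$ and equals
$$\frac2{1+z}+\delta(1-z)g(z/a),$$
which is $1$ at $z=1$. This proves the claim.

Let $P$ be the law of $S/\gamma$, where $S$ has density (14), and put $z=1+\lambda/\gamma$. Then $\mathbb H_\gamma$ corresponds to $\operatorname{Re}z>0$. Since $F_v(0)=v$, a root for some $v\in[1,\kappa]$ requires $z\ne1$ and
$$\Psi(z):=\frac2{1-z^2}+\delta g(z/a)=\frac\gamma v\in\Big(\frac2\kappa,\ 2+\delta\Big].\tag{15}$$

We use two properties of $g$. For $\operatorname{Re}u\ge0$, we have $|g(u)|\le(1+6|u|)/(1+|u|^2)\le4$. For $|u|\le1/6$, the derivative $g'(u)=3(1-4u)/(1+u)^4$ has positive real part, because $\arcsin\frac23+4\arcsin\frac16<\frac\pi2$. The following cases now exclude (15).

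1. If $|z|\ge a/6$, then $|\Psi|\le\frac2{3\kappa-1}+4\delta<\frac2\kappa$.
2. If $|z|<a/6$ and $z$ is not real, the imaginary parts of both terms of $\Psi$ have the sign of $\operatorname{Im}z$. So $\Psi$ is not real.
3. If $0<z<1$, then $g(z/a)>1$ and $\Psi>2+\delta$.
4. If $z>1$, then $\Psi<4\delta<\frac2\kappa$.

Hence $P$ has rate $\gamma$ on $[1,\kappa]$. ∎

## Appendix D: Proof of Theorem 3

Let $\epsilon=1-1/\kappa$ and $L=\log(1/\epsilon)$, so that $\log L\sim\log\log\frac1{\kappa-1}$. Every law satisfies
$$|F(\lambda)|\ge|\lambda|/2\quad\text{and}\quad|F'(\lambda)|\le2\qquad\text{for }\operatorname{Re}\lambda\ge2.\tag{16}$$

### 1) The bound $T^*\ge1$

Let $P$ be root-free of type $T$, with distribution function $G_P$. Put $\ell_P=\sum_{n\ge1}(-1)^{n-1}G_P^{*n}/n$. Then $|\ell_P(t)|\le e^t$, and $F=\lambda e^{\hat\ell_P}$ for $\operatorname{Re}\lambda>1$. Hence $F'/F$ is the Laplace transform of $1-t\ell_P(t)$.

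The entire function $y\mapsto(F'/F)(2+iy)$ has exponential type at most $T$. It is also the Fourier transform of the square-integrable function $e^{-2t}(1-t\ell_P(t))\mathbb 1_{t\ge0}$. By the Paley–Wiener theorem, $t\ell_P(t)=1$ for almost every $t>T$.

Each $G_P^{*n}$ is nondecreasing, so $G_P^{*(n+1)}(t)\le tG_P^{*n}(t)$. For $t<1$, the series for $\ell_P$ therefore alternates with nonincreasing terms, and $t\ell_P(t)\le t<1$. Thus $T\ge1$. The bound $T^*<19$ is in Theorem 1.

### 2) The lower bound on $A$

Let $P$ be root-free of type $T$. Fix $0<c<1/T$ and put $\gamma=c\log L$, which exceeds $2$ when $\kappa$ is close to $1$. For $-\gamma\le\operatorname{Re}\lambda\le2$, integrate $F'/F$ horizontally from the line $\operatorname{Re}\lambda=2$. With (16), this gives
$$|F(\lambda)|\ge\frac{|\lambda|}\gamma\exp\big(-2C\gamma e^{T\gamma}\big).$$
Since $\log\gamma+2C\gamma L^{cT}=o(L)$, we obtain $|F|>\epsilon|\lambda|$ throughout $\mathbb H_\gamma$ for $\kappa$ close to $1$. By (5), $P$ has rate $\gamma$ on $[1,\kappa]$. Therefore $\liminf A(\kappa)/\log L\ge1/T^*$.

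### 3) The upper bound on $A_2$

Suppose $\limsup A_2(\kappa)/\log L>c>0$. Then there are $\kappa_n\downarrow1$ and laws $P_n$ with rate $\gamma_n=c\log L_n$ at both $1$ and $\kappa_n$. We extract from them a root-free law of type $1/c$. The index $n$ is taken large and is mostly omitted.

Use the notation (4). By Lemma 2, $\psi=J(q)$, where $q$ maps $\mathbb H_\gamma$ into the unit disc and has a single, simple zero at $0$. By the Schwarz lemma, we can write
$$q=\zeta e^{-u},\qquad\operatorname{Re}u\ge0,\qquad u(0)=\log\frac8{\epsilon\gamma},$$
with $u$ holomorphic. Note that $u(0)\to\infty$ and $u(0)\le L$. Define
$$\Phi_n(\lambda)=u'(\lambda)\Big(\frac{2\gamma}{\lambda+2\gamma}\Big)^2.$$

*A bound on the right.* On $\operatorname{Re}\lambda\ge2$, (16) gives $|\psi|\le2\epsilon$. Harnack's inequality gives $\operatorname{Re}u(2)\ge u(0)\gamma/(\gamma+2)$, so $q(2)\to0$. There is a $c_0>0$ with $|J(q)|\ge c_0|q|$ for $|q|\le\frac12$. By connectedness, $|q|\le2\epsilon/c_0$ on the whole half-plane $\operatorname{Re}\lambda\ge2$.

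It follows that $q'/q=(1+O(\epsilon))\psi'/\psi$ there. Moreover, $\psi'/\psi=1/\lambda-F'/F$ is bounded, by (16). Hence, uniformly on this half-plane,
$$u'=\frac{F'}F-\frac1{\lambda+2\gamma}+O(\epsilon),\qquad|\Phi_n|\le3.\tag{17}$$

*A bound on the left.* The Schwarz–Pick lemma and Harnack's inequality give
$$|u'(\lambda)|\le\frac{\operatorname{Re}u(\lambda)}{\operatorname{Re}\lambda+\gamma},\qquad\operatorname{Re}u(\lambda)\le\frac{4u(0)}{1-|\zeta|^2}=\frac{u(0)\,|\lambda+2\gamma|^2}{\gamma(\operatorname{Re}\lambda+\gamma)}.$$
Thus $|\Phi_n|\le4\gamma L$ on $\operatorname{Re}\lambda\ge1-\gamma$. By the three-lines theorem,
$$|\Phi_n(\lambda)|\le3\,(4\gamma L)^{(2-\operatorname{Re}\lambda)/(\gamma+1)}\qquad(1-\gamma\le\operatorname{Re}\lambda\le2).$$

*The limit.* We have $\log(4\gamma L)/(\gamma+1)\to1/c$. By Montel's theorem, a subsequence of $\Phi_n$ converges locally uniformly to an entire function $\Phi$ with
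$$|\Phi(\lambda)|\le3\exp\big(\max\{0,2-\operatorname{Re}\lambda\}/c\big).$$
Along a further subsequence, $P_n$ converges vaguely to a nonnegative measure $\nu$ of mass $m\le1$. The Laplace transforms converge locally uniformly on $\operatorname{Re}\lambda>0$.

Put $\Delta=\lambda+\hat\nu$. By (17), $\Delta'/\Delta=\Phi$ on $\operatorname{Re}\lambda>2$. Hence $\Delta$ extends to an entire function without zeros. By Lemma 1, $\hat\nu$ converges everywhere, and $m=\Delta(0)>0$.

Let $S$ have distribution $\nu/m$. The law of $mS$ has $F(\lambda)=\Delta(m\lambda)/m$, so it is root-free of type $m/c\le1/c$. Therefore $c\le1/T^*$. Since $A\le A_2$, both limits follow. ∎

## Appendix E: Proof of Theorem 4

*Step 1: The error polynomial has real roots.* Define a graph on the updates by joining $i<j$ when $i\ge r(j)$. Let $I_j(z)$ be the independence polynomial of the subgraph on $\{0,\dots,j-1\}$. Splitting on whether an independent set contains $j$ gives $I_{j+1}=I_j+zI_{r(j)}$. Hence $X_j(v)=I_j(-\eta v)$.

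The later neighbors of $j$ form a clique: if $j<l<l'$ and $r(l')\le j$, then $r(l')\le l$. The earlier neighbors also form a clique: if $r(j)\le i<i'<j$, then $r(i')\le r(j)\le i$, by monotonicity. So Lemma 3 applies. Since $I_j$ has nonnegative coefficients and $I_j(0)=1$, its roots are negative. With (7), we obtain
$$X_j(v)=\prod_i(1-h_iv),\qquad h_i>0,\qquad\sum_ih_i=\eta j.\tag{18}$$

*Step 2: One measure bounds every factor.* Put $b=\frac{\kappa-1}{2\kappa}$ and $\beta=\rho_0/\sinh\rho_0<1$, so that $\beta/b=\Gamma(\kappa)$. Let $\theta\in[0,\pi]$ have density $(1+\beta\cos\theta)/\pi$. Let $\sigma$ be the distribution of
$$v=\frac1{b(\cosh\rho_0+\cos\theta)}\in[1,\kappa].$$

For real $y$, write $y=(\xi+1/\xi)/2$ with $|\xi|\le1$. Then $2|\xi|\,|\cos\theta-y|=|1-\xi e^{i\theta}|\,|1-\xi e^{-i\theta}|$. Expanding the logarithms in Fourier series gives
$$U(y):=\mathbb E\log|\cos\theta-y|=-\log(2|\xi|)-\beta\operatorname{Re}\xi.$$

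The function $W(y)=U(y)+\log2+\beta y$ therefore vanishes on $[-1,1]$, and $W(\pm\cosh\rho)=\rho\pm\beta\sinh\rho$ for $\rho\ge0$. Since $\sinh\rho/\rho$ increases, $W(y)\ge0$ for $y\ge-\cosh\rho_0$, with equality at $y=-\cosh\rho_0$.

Any $h>0$ can be written as $h=b(\cosh\rho_0+y)$ with $y>-\cosh\rho_0$. Then
$$\int\log|1-hv|\,d\sigma=U(y)-U(-\cosh\rho_0)=W(y)-\frac{\beta h}b\ge-\Gamma(\kappa)h.$$
Summing over the factors in (18) and applying Lemma 4 proves the lower bound.

*Step 3: Attainment.* We imitate Young's Chebyshev steps [16] by batches. Let $h_1,\dots,h_m$ be the reciprocals of the zeros of the degree-$m$ Chebyshev polynomial for $[1,\kappa]$. Then
$$\max_{v\in[1,\kappa]}\prod_i|1-h_iv|=\frac1{\cosh m\rho_0},\qquad\sum_ih_i=\frac{m\tanh m\rho_0}{\sqrt\kappa},$$
where the second identity follows by differentiating at $v=0$.

Given $\gamma<\Gamma(\kappa)$, choose $m$ with $3e^{-m\rho_0}\le e^{-\gamma m/\sqrt\kappa}$. Cycle through synchronous batches of sizes $\lfloor h_i/\eta\rfloor$; this schedule is order-preserving. One cycle uses at most $m/(\eta\sqrt\kappa)$ gradients. For small $\eta$, it multiplies the error by at most $3e^{-m\rho_0}$, and the growth within a cycle is bounded by (7). The error is therefore $O(e^{-\gamma\eta j})$. ∎
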